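# SECOND-ORDER SUFFICIENT CONDITIONS FOR STATE-CONSTRAINED QUASILINEAR PARABOLIC CONTROL PROBLEMS IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study box-constrained control of the equation $y_t-\operatorname{div}(a(x,t,y)\nabla y)+d(x,t,y)=\sum_i e_iu_i$ under state constraints imposed pointwise in space and time. The domain is Lipschitz and of any dimension. The matrix $a$ is bounded and uniformly elliptic, $d$ is monotone, and both are $C^2$ in $y$ but only measurable in $(x,t)$. We prove that the first-order conditions, a Legendre–Clebsch condition, and positivity of the second variation on the critical cone imply quadratic $L^2$-growth in an $L^\infty$-neighborhood. If the Hamiltonian grows quadratically on the control box, the growth holds for all feasible controls with uniformly close states. Three classes of controls are covered: time-dependent controls with bounded interior actuators; time-dependent controls with boundary actuators of fixed sign, under a one-sided nondegenerate state constraint; and distributed or boundary controls depending on $(x,t)$, under a nondegenerate state constraint. An example shows that the sign condition on the boundary actuators cannot be omitted.

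## 1. INTRODUCTION

The multipliers of pointwise state constraints are measures. For this reason, the usual proofs of second-order sufficient conditions need the linearized state to depend continuously on the control from $L^2$ to $C(\bar Q)$. For distributed parabolic control this holds only in one space dimension, the case treated by Raymond and Tröltzsch [17] and by Casas, de los Reyes and Tröltzsch [5]. De los Reyes, Merino, Rehberg and Tröltzsch [8, Theorem 5] reached all dimensions for semilinear equations by restricting the controls to the form $\sum_i e_i(x)u_i(t)$. They obtained quadratic growth in an $L^\infty$-neighborhood, and explained in [8, Remark 2] why their proof does not apply to controls depending on $(x,t)$.

Later results for semilinear equations assume coercivity on an extended cone. Krumbiegel and Rehberg [14] treated dimensions two and three. Casas, Mateos and Rösch [6] proved $L^2$-local optimality for distributed controls in dimension at most three. Casas, Chrysafinos and Mateos [4] handled Neumann control of a reaction-diffusion system with special structure, and described the case of general semilinear equations as open.

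For quasilinear equations, second-order conditions without state constraints are due to Bonifacius and Neitzel [2] and to Casas and Chrysafinos [3]. The work closest to ours is that of Hoppe and Neitzel [13]. For rough domains and coefficients, their sufficient conditions concern state constraints averaged in time. Constraints that are pointwise in space and time are treated there only in a more regular setting.

Our main result, Theorem 4, contains [8, Theorem 5] and extends it in three respects.

First, the diffusion matrix may depend on the state. We need no restriction on the dimension and no continuity of the coefficients in $(x,t)$. This is the main difficulty, since the second variation now contains the term $\int_Q z\,a_y\nabla z\cdot\nabla\bar\varphi$, where the adjoint state $\bar\varphi$ solves an equation with measure data and an unbounded drift.

Second, the controls may depend on $(x,t)$ and may act on the boundary, provided that the $y$-derivative of the constraint function does not vanish on the active set. Time-dependent boundary controls are admitted under sign conditions. In all cases, positivity on the critical cone suffices.

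Third, if the Hamiltonian grows quadratically on the control box, the minimum is strong and hence $L^2$-local.

The main tool is Theorem 2. At every point of $\bar Q$, it bounds the second derivative of the control-to-state mapping in terms of the solution of the linearized equation with squared source. This replaces continuity from $L^2$ to $C(\bar Q)$. Example 2 shows that some restriction on the controls is needed: for a quasilinear equation with a sign-changing boundary actuator, the conditions of [8] do not even imply local optimality.

Several ingredients come from earlier work. The Morrey space setting is that of Griepentrog [10] and Griepentrog and Recke [11]. Green functions and exponentials of the solution are classical test functions for equations with quadratic gradient terms, cf. [12, 15]. The separation of upper and lower contact sets was exploited for elliptic problems in [7]. The final contradiction argument follows [5, 8], and the use of Hamiltonian growth for strong minima follows Bayen, Bonnans and Silva [1].

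## 2. QUASILINEAR PARABOLIC PROBLEMS

### 2.1. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\ge1$, have boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. We treat two boundary conditions together:

- conormal: $V=H^1(\Omega)$, and $\sigma_0$ is Lebesgue measure on $\Omega$ plus surface measure on $\Gamma$;
- Dirichlet: $V=H_0^1(\Omega)$, and $\sigma_0$ is Lebesgue measure on $\Omega$.

We write $\sigma=\sigma_0\otimes dt$ and $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')$.

The controls are $\mathbb R^m$-valued functions on a measure space $(Z,\lambda)$. Either $Z=(0,T)$ with Lebesgue measure, or $Z$ is a Borel subset of $\bar Q$ with $\lambda=\sigma$. We also regard controls as functions on $\bar Q$, independent of $x$ in the first case and extended by zero in the second. We set $Bu=\sum_{i=1}^m e_iu_i$ and
$$\mathcal U_{ad}=\{u\in L^\infty(Z;\mathbb R^m):\ u_a\le u\le u_b\ \text{a.e.}\}.$$
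The state $y=y_u\in W(0,T)\cap L^\infty(Q)$ is defined by $y(0)=y_0$ and
$$\langle y_t,\psi\rangle+\int_\Omega a(x,t,y)\nabla y\cdot\nabla\psi\,dx+\int d(x,t,y)\psi\,d\sigma_0=\int (Bu)\psi\,d\sigma_0 \tag{2.1}$$
for all $\psi\in V$ and a.e. $t$. In the conormal case, the values of $d$ and $e_i$ on $\Sigma$ describe a nonlinear boundary condition with boundary control. Given a nonempty compact set $K\subset\bar Q$, we consider
$$\textbf{(P)}\quad\begin{cases}\displaystyle\min_{u\in\mathcal U_{ad}}J(u)=\int L(x,t,y_u,u)\,d\sigma+\int_\Omega \ell(x,y_u(x,T))\,dx\\[2mm] \text{subject to } g(x,t,y_u(x,t))\le0\quad\text{for all }(x,t)\in K.\end{cases}$$

### 2.2. Main assumptions

The following assumptions hold throughout.

**(A.1)** $\Omega$ is a bounded domain that lies locally on one side of a Lipschitz graph. The matrix $a$ need not be symmetric. It satisfies $|a|\le\Lambda$ and $a\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2$ for all arguments and all $\xi\in\mathbb R^n$.

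**(A.2)** The functions $a,d,L,\ell$ are Borel measurable in $(x,t)$ and of class $C^2$ in $y$, respectively $(y,u)$. On bounded sets of $(y,u)$, they and their derivatives up to order two are bounded and uniformly continuous in $(y,u)$, uniformly in $(x,t)$. Moreover, $d_y\ge0$. The functions $g,g_y,g_{yy}$ are continuous on $K\times\mathbb R$.

**(A.3)** We have $e_i\in L^\infty(\sigma)$ and $u_a,u_b\in L^\infty(Z;\mathbb R^m)$ with $u_a\le u_b$. Furthermore, $y_0\in V\cap W^{1,q_0}(\Omega)$ for some $q_0>\max\{n,2\}$.

**Remark 1.** If $a$ is independent of $y$, any $y_0\in C(\bar\Omega)$ can be admitted, with $y_0|_\Gamma=0$ in the Dirichlet case. Indeed, the solution of the homogeneous linear equation with initial value $y_0$ is continuous on $\bar Q$, by Theorem 1 below, approximation of $y_0$, and the maximum principle. Subtracting it from the state gives a problem satisfying (A.1)–(A.3) with $y_0=0$.

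### 2.3. Well-posedness of the state equation

#### 2.3.1. *Linear equations with a drift of Morrey class*

For $P=(x,t)$ and $P'=(x',t')$, let
$$\varrho(P,P')=\max\{|x-x'|,|t-t'|^{1/2}\},\qquad Q_r(P)=B_r(x)\times(t-r^2,t].$$
Put $R_0=1+2\operatorname{diam}_\varrho\bar Q$ and $q=2(n+2)$.

We use the De Giorgi–Nash theorem in the following form [16, Ch. VI]. There are $\alpha_0\in(0,1)$ and $C$, depending only on $n$ and $\Lambda$, such that weak solutions of $w_t=\operatorname{div}(a(x,t)\nabla w)$ in $Q_r$ satisfy
$$\operatorname{osc}_{Q_\rho}w\le C(\rho/r)^{\alpha_0}r^{-(n+2)/2}\|w-k\|_{L^2(Q_r)}\qquad(\rho\le r/2,\ k\in\mathbb R). \tag{2.2}$$

Fix $0<\alpha<\min\{\alpha_0,\frac12,1-n/q_0\}$. Let $|w|_{\alpha,U}$ be the $\alpha$-Hölder seminorm on $U\cap\bar Q$ with respect to $\varrho$, and let
$$[F]_U=\sup_{P\in\bar Q,\ r>0}r^{-n/2-\alpha}\|F\|_{L^2(Q_r(P)\cap U\cap Q)}.$$
We omit $U$ if $U=\bar Q$. Let $\mathcal M$ be the space of vector fields with $[F]<\infty$. It contains $\nabla y_0$ and all bounded fields. Finally, put $\|w\|_X=\|w\|_\infty+|w|_\alpha+[\nabla w]$.

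For a measurable matrix $a(x,t)$ as in (A.1), consider
$$\langle w_t,\psi\rangle+\int_\Omega(a\nabla w+bw)\cdot\nabla\psi\,dx+\int cw\psi\,d\sigma_0=\int_\Omega F\cdot\nabla\psi\,dx+\int f\psi\,d\sigma_0,\qquad w(0)=0. \tag{2.3}$$
The first lemma is a local version of estimates in [10]. We include the argument in the form needed here.

**Lemma 1.** *Let $b=0$, $c=0$, $F\in\mathcal M$ and $f\in L^q(\sigma)$. The solution $w\in W(0,T)$ of (2.3) is continuous on $\bar Q$. For $P\in\bar Q$ and $R\le R_0$,*
$$|w|_{\alpha,Q_{R/2}(P)}+[\nabla w]_{Q_{R/2}(P)}\le C\Big(R^{-\alpha-\frac{n+2}2}\|w\|_{L^2(Q_R(P)\cap Q)}+[F]_{Q_R(P)}+\|f\|_{L^q(Q_R(P),\sigma)}\Big).$$
*In particular, $\|w\|_X\le C([F]+\|f\|_{L^q(\sigma)})$. The constants depend on $a$ only through $\Lambda$.*

*Proof.* Let $D$ be the sum of the last two terms in the bracket. Extend $w,F,f$ by zero to $t<0$, and cover $Q_{R/2}(P)$ by boundedly many cylinders whose radius is a small fixed multiple of $R$.

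Near $\Gamma$, flatten the boundary by the volume-preserving bi-Lipschitz map given by its graph. The boundary source can then be included in $F$, since
$$\int f(x',t)\psi(x',0)\,dx'=-\int_{x_n>0}f(x',t)\,\partial_n\psi\,dx.$$
Reflect evenly in the conormal case and oddly in the Dirichlet case. This leaves an interior equation of the same type. By Hölder's inequality and $\alpha<\frac12$, its data satisfy $\int_{Q_r}(|F|^2+r^2f^2)\le CD^2r^{n+2\alpha}$.

Solutions satisfy the Caccioppoli and Poincaré inequalities
$$\int_{Q_{r/2}}|\nabla w|^2\le C\int_{Q_r}\big(r^{-2}|w-k|^2+|F|^2+r^2f^2\big),$$
$$\min_k\int_{Q_r}|w-k|^2\le Cr^2\int_{Q_r}\big(|\nabla w|^2+|F|^2+r^2f^2\big).$$
On $Q_r$, write $w=w_1+w_2$, where $w_2$ solves the inhomogeneous equation with zero initial and lateral values. The energy estimate gives $\int_{Q_r}|\nabla w_2|^2\le CD^2r^{n+2\alpha}$. Applying (2.2) and the two inequalities to $w_1$, we find that $\phi(\rho)=\int_{Q_\rho}|\nabla w|^2$ obeys
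$$\phi(\rho)\le C(\rho/r)^{n+2\alpha_0}\phi(r)+CD^2r^{n+2\alpha}\qquad(\rho\le r).$$
Since $\alpha<\alpha_0$, the iteration lemma [9, Ch. III, Lemma 2.1] yields $\phi(\rho)\le C\rho^{n+2\alpha}(r^{-n-2\alpha}\phi(r)+D^2)$. Caccioppoli's inequality at a radius comparable to $R$ now gives the gradient bound. The Hölder bound follows from Poincaré's inequality and Campanato's characterization of Hölder spaces [16, Ch. IV]. For the global bound, take $R=R_0$ and $P\in\bar\Omega\times\{T\}$, and use the energy estimate. $\square$

If $b$ is bounded, $0\le c\in L^\infty(\sigma)$, $t_0\in(0,T]$ and $0\le p_0\in L^\infty(\Omega)$, the adjoint problem
$$-\langle p_t,\psi\rangle+\int_\Omega(a\nabla\psi+b\psi)\cdot\nabla p\,dx+\int cp\psi\,d\sigma_0=0,\qquad p(t_0)=p_0, \tag{2.4}$$
has a unique solution in $W(0,t_0)$. Testing with $p^-$ and $(p-\|p_0\|_\infty)^+$ shows that $0\le p\le\|p_0\|_\infty$. The solution of (2.3) satisfies
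$$\int_\Omega w(t_0)p_0\,dx=\int_{t<t_0}F\cdot\nabla p\,dx\,dt+\int_{t<t_0}fp\,d\sigma. \tag{2.5}$$

**Lemma 2.** *Let $b\in\mathcal M$ and $0\le c\in L^\infty(\sigma)$. For $F\in\mathcal M$ and $f\in L^q(\sigma)$, equation (2.3) has a unique solution $w=S_{b,c}(F,f)$ in $W(0,T)\cap L^\infty(Q)$. Write $S_{b,c}f=S_{b,c}(0,f)$. The following statements hold with constants that are uniform for bounded $[b]+\|c\|_\infty$.*

*(i) $\|w\|_X\le C([F]+\|f\|_{L^q(\sigma)})$. With $b_j=b\,1_{\{|b|\le j\}}$, we have $S_{b_j,c}(F,f)\to w$ in $C(\bar Q)$.*

*(ii) $f\ge0$ implies $S_{b,c}f\ge0$. For every $f$, $\sup_t\|S_{b,c}f(t)\|_{L^1(\Omega)}\le\|f\|_{L^1(\sigma)}$.*

*(iii) If $f=0$ on $Q_R(P)$, where $P\in\bar Q$ and $R\le R_0$, then $w=S_{b,c}f$ satisfies*
$$\sup_{Q_{R/4}(P)\cap\bar Q}|w|+R^\alpha[\nabla w]_{Q_{R/4}(P)}\le CR^{-n}\|f\|_{L^1(\sigma)}.$$

*(iv) $|S_{b,c}f(P)|\le C\int\varrho(P,\cdot)^{-n}|f|\,d\sigma$, and $\|S_{b,c}f\|_{L^1(\sigma)}\le C\|f\|_{L^1(\sigma)}$.*

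*(v) If $|f|\le k(t)1_Q$ with $k\in L^\infty(0,T)$, then $\|S_{b,c}f\|_\infty\le C\|k\|_{L^1(0,T)}$.*

*Proof.* (i) By Lemma 1, bounded solutions are continuous. The equation reads $w+S_{0,0}(bw,cw)=S_{0,0}(F,f)$, and the second term defines a compact operator on $C(\bar Q)$.

Let $\phi(t)$ be the maximum of $|w|$ up to time $t$, and let $D=[F]+\|f\|_{L^q(\sigma)}$. Lemma 1, applied to the data cut off at time $t$, gives
$$\phi(t)\le\phi(t-s)+Cs^{\alpha/2}(\phi(t)+D).$$
Finitely many steps with a small fixed $s$ yield $\|w\|_\infty\le CD$. This proves uniqueness, existence by the Fredholm alternative, and the estimate by Lemma 1. It also shows that $w(t)$ depends only on the data up to time $t$.

The functions $S_{b_j,c}(F,f)$ are bounded in $\|\cdot\|_X$, and $b_j\to b$ in $L^2$. Hence every uniform accumulation point solves (2.3) and equals $w$.

(ii) For $b_j$, this follows from (2.5) with $0\le p_0\le1$. Let $j\to\infty$.

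(iii) Let $\phi(s)=\sup_{Q_s(P)\cap\bar Q}|w|$. If $P'=(x',t')\in Q_s(P)\cap\bar Q$ and $s+r\le R$, Lemma 1 with data $(-bw,f-cw)$ gives $|w|_{\alpha,Q_{r/2}(P')}\le Cr^{-\alpha}\phi(s+r)$. Compare $w(P')$ with the mean of $w(\cdot,t')$ over $B_{\theta r}(x')\cap\Omega$, for a small fixed $\theta$. By (ii),
$$\phi(s)\le\tfrac12\phi(s+r)+Cr^{-n}\|f\|_{L^1(\sigma)}.$$
Iteration [9, Ch. V, Lemma 3.1] gives $\phi(R/2)\le CR^{-n}\|f\|_{L^1(\sigma)}$. Lemma 1 on $Q_{R/2}(P)$ then gives the gradient bound.

(iv) Split $f$ over the dyadic shells of $\varrho(P,\cdot)$. The series converges in $L^q(\sigma)$, and (iii) applies to each term. This gives the first bound. The second follows by integration, since $\varrho$-balls of radius $r\le R_0$ have $\sigma$-measure at most $Cr^{n+1}$.

(v) By the maximum principle, $w_0=S_{0,0}f$ satisfies $|w_0(t)|\le\int_0^tk$. Apply (i) to $S_{b,c}f-w_0=-S_{b,c}(bw_0,cw_0)$. $\square$

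#### 2.3.2. *The state equation*

**Theorem 1.** *For every $u\in L^\infty(Z;\mathbb R^m)$, equation (2.1) has a unique solution $y_u$. For $u,\bar u\in\mathcal U_{ad}$,*
$$\|y_u\|_X\le C,\qquad \|y_u-y_{\bar u}\|_\infty\le C\|u-\bar u\|_{L^q(Z)}.$$

*Proof.* For $\hat y\in C(\bar Q)$, let $y$ solve the linear equation with matrix $a(\cdot,\hat y)$, zero drift, coefficient $c=\int_0^1d_y(\cdot,\theta\hat y)\,d\theta\ge0$, source $Bu-d(\cdot,0)$ and initial value $y_0$. Comparison and Lemma 1 give
$$|y|\le\|y_0\|_\infty+S_{0,0}|Bu-d(\cdot,0)|\le M_0,$$
with $M_0$ independent of $\hat y$. For $\|\hat y\|_\infty\le M_0$, Lemma 2(i) applied to $y-y_0$ bounds $\|y\|_X$. Thus $\hat y\mapsto y$ is a compact mapping of this ball into itself. It is continuous by uniqueness for the linear equation, so Schauder's theorem gives a solution. The bounds are uniform on $\mathcal U_{ad}$.

Every bounded solution has finite $X$-norm, by Lemma 1 applied to $y-y_0$. If $y$ and $\bar y$ are solutions for $u$ and $\bar u$, then $w=y-\bar y$ solves (2.3) with matrix $a(\cdot,\bar y)$ and
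$$b=\Big(\int_0^1a_y(\cdot,\bar y+\theta w)\,d\theta\Big)\nabla y,\qquad c=\int_0^1d_y(\cdot,\bar y+\theta w)\,d\theta,\qquad F=0,\quad f=B(u-\bar u). \tag{2.6}$$
Lemma 2(i) gives uniqueness and the Lipschitz estimate. $\square$

### 2.4. Pointwise estimates for the control-to-state mapping

Fix $\bar u\in\mathcal U_{ad}$ with state $\bar y$. A bar denotes evaluation at $(\bar y,\bar u)$. From now on, the matrix in (2.3) and (2.4) is $\bar a$. We put $\bar b=\bar a_y\nabla\bar y$, $\bar c=\bar d_y$ and $S=S_{\bar b,\bar c}$. For $h\in L^\infty(Z;\mathbb R^m)$, define the continuous functions
$$z_h=S(Bh),\qquad z_{hh}=-S\big(2z_h\bar a_y\nabla z_h+z_h^2\bar a_{yy}\nabla\bar y,\ \bar d_{yy}z_h^2\big),$$
$$\Pi_h=S\big((Bh)^2\big)+\|Bh\|^2_{L^2(\sigma)}.$$
The symbol $\varpi$ stands for nondecreasing functions with $\varpi(0+)=0$.

**Theorem 2.** *(i) For all bounded $h$, $\|z_h\|_{W(0,T)}\le C\|Bh\|_{L^2(\sigma)}$.*

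*(ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all bounded $h$,*
$$z_h^2+|z_{hh}|\le\varepsilon\,\Pi_h+C_\varepsilon\|z_h\|^2_{L^2(Q)}\quad\text{on }\bar Q.$$

*(iii) For $u\in\mathcal U_{ad}$, put $v=u-\bar u$ and $w=y_u-\bar y$. Then $\|w-z_v\|_\infty\le C\|w\|_\infty$ and*
$$|w-z_v-\tfrac12z_{vv}|+(w-z_v)^2\le\varpi(\|w\|_\infty)\,\Pi_v\quad\text{on }\bar Q,$$
*with $C$ and $\varpi$ independent of $u$.*

Since $\Pi_v\le C\|v\|_\infty^2$, part (iii) identifies $z_v$ and $z_{vv}$ as the first and second variations of the state.

The proof uses energy estimates weighted by an approximate Green function. Fix $u\in\mathcal U_{ad}$, $t_0\in(0,T]$, $j\in\mathbb N$, and a bounded $p_0\ge0$ with $\int_\Omega p_0\le1$. *No constant in this subsection depends on $u$, $t_0$, $j$ or $p_0$.* Weighted space-time integrals extend over $t<t_0$.

Let $p$ solve (2.4) with coefficients $\bar b_j,\bar c$, and set
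$$\Psi=1+p,\qquad \xi=\nabla\Psi/\Psi,\qquad\beta=1+|\nabla\bar y|+|\nabla y_u|,\qquad\|f\|_\Psi^2=\int\Psi f^2\,d\sigma .$$
Theorem 1 gives $[\beta]\le C$. By (2.5) and Lemma 2(iv), for a.e. $P=(x,t)$,
$$1\le\Psi(P)\le1+C\int_\Omega\varrho((x',t_0),P)^{-n}p_0(x')\,dx'\le C(t_0-t)^{-n/2}. \tag{2.7}$$

We call $(b,c)$ *admissible* if $|b|\le C_0\beta$ and $0\le c\le C_0$. Here $C_0$ is fixed so large that $(\bar b,\bar c)$ and the pair in (2.6) are admissible. Put
$$\kappa=\frac{\alpha}{8(n+1)},\qquad\gamma=1-\frac{\kappa}{4n},\qquad w^\flat=|\nabla w|+\beta|w|,\qquad w^\sharp=w^\flat+|\xi||w|,$$
and define
$$E(w)=\sup_{t\le t_0}\int_\Omega\Psi^\gamma w^2dx+\int\Psi^\gamma(w^\sharp)^2dx\,dt,\qquad D_\tau(w)=\int_{t>t_0-\tau}\Psi^\gamma(w^\flat)^2dx\,dt,$$
$$\|w\|_*^2=E(w)+\sup_{0<\tau\le T}\tau^{-\kappa/2}D_\tau(w).$$
For $w\in W(0,T)\cap L^\infty(Q)$, the quantity $E(w)$ is finite, because $p$ is bounded.

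**Lemma 3.** *If $(b,c)$ is admissible and $w=S_{b,c}(F,f)$, then*
$$E(w)\le C\int\Psi^\gamma|F|^2dx\,dt+C\int\Psi^\gamma|fw|\,d\sigma .$$

*Proof.* Write $y_1=\bar y$ and $y_2=y_u$. Let $N\ge1$ be a number to be fixed later. The states of controls in $\mathcal U_{ad}$ form a relatively compact subset of $C(\bar Q)$. Hence there are $\tilde y_i\in C^1(\bar Q)$, vanishing on $\Sigma$ in the Dirichlet case, such that
$$\eta_i=y_i-\tilde y_i\quad\text{satisfies}\quad|\eta_i|\le1/N,\qquad\text{and}\qquad\|\tilde y_i\|_{C^1}\le C_N.$$
We use the weight
$$\Theta=\Psi^\gamma\exp\big(N(\eta_1^2+\eta_2^2)\big).$$
Then $\Psi^\gamma\le\Theta\le e^2\Psi^\gamma$ and $\nabla\Theta=\Theta(\gamma\xi+\zeta)$, where $\zeta=2N\sum_i\eta_i\nabla\eta_i$ satisfies $|\zeta|\le2\beta+C_N$.

The functions $w,p,\eta_1,\eta_2$ are bounded elements of $W(0,t_0)$, and $\Theta w^2$ is a smooth function of them. Mollification in time therefore justifies the chain rule
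$$\frac d{dt}\int_\Omega\Theta w^2dx=2\langle w_t,\Theta w\rangle+\gamma\Big\langle p_t,\frac{\Theta w^2}\Psi\Big\rangle+2N\sum_i\langle\partial_t\eta_i,\eta_i\Theta w^2\rangle=:I_1+I_2+I_3 .$$
Each test function contains the factor $w$ and belongs to $V$. The three equations give
$$I_1=-2\int_\Omega\Theta(\bar a\nabla w+bw-F)\cdot(\nabla w+\gamma w\xi+w\zeta)\,dx+2\int\Theta(f-cw)w\,d\sigma_0,$$
$$I_2=\gamma\int_\Omega\Theta\Big(\bar a\big[2w\nabla w+w^2((\gamma-1)\xi+\zeta)\big]+\bar b_jw^2\Big)\cdot\xi\,dx+\gamma\int\bar c\,\frac p\Psi\,\Theta w^2d\sigma_0,$$
$$I_3\le-2N\sum_i\int_\Omega\Theta\,a(\cdot,y_i)\nabla y_i\cdot\Big(w^2\nabla\eta_i+\eta_i\big[2w\nabla w+w^2(\gamma\xi+\zeta)\big]\Big)dx+C_N\int\Theta w^2d\sigma_0 .$$
The terms $\mp2\gamma\Theta w\,\bar a\nabla w\cdot\xi$ in $I_1$ and $I_2$ cancel. We now use ellipticity, $N|\eta_i|\le1$, $\nabla\eta_i=\nabla y_i-\nabla\tilde y_i$, and $\beta^2\le3(1+\sum_i|\nabla y_i|^2)$. The sum of the integrands of the three $dx$-integrals is then at most
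$$\Theta\Big[-c_1\big(|\nabla w|^2+\gamma(1-\gamma)|\xi|^2w^2+N\beta^2w^2\big)+C\beta|w|\,w^\sharp+C_N(|w|+|F|)\,w^\sharp\Big],$$
where $c_1>0$ and $C$ do not depend on $N$. By Young's inequality, we can fix $N$ so large that $C\beta|w|w^\sharp$ is absorbed by half of the negative term.

The trace theorem in $W^{1,1}(\Omega)$ gives
$$\int\Psi^\gamma w^2d\sigma_0\le C\int_\Omega\Psi^\gamma|w|\,w^\sharp dx. \tag{2.8}$$
Another application of Young's inequality therefore yields, with $c_2>0$,
$$\frac d{dt}\int_\Omega\Theta w^2dx+c_2\int_\Omega\Theta(w^\sharp)^2dx\le C\int_\Omega\Theta(w^2+|F|^2)\,dx+2\int\Theta|fw|\,d\sigma_0 .$$
Gronwall's lemma completes the proof. $\square$

The exponent $\gamma<1$ was needed to control $|\xi||w|$. The resulting loss is compensated by decay of the energy near $t_0$.

**Lemma 4.** *(i) If $(b,c)$ is admissible and $w=S_{b,c}f$, then, for $0<\tau\le T$ and $\varepsilon>0$,*
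$$E(w)\le C\|f\|_\Psi^2,\qquad D_\tau(w)\le C\tau^\kappa\|f\|_\Psi^2,\qquad \|w\|_*^2\le\varepsilon\|f\|_\Psi^2+C_\varepsilon\|w\|_{L^2(Q)}^2 .$$
*In particular, $\|w\|_*\le C\|f\|_\Psi$.*

*(ii) For $w_1,w_2\in W(0,T)\cap L^\infty(Q)$,*
$$\int\Psi\,w_1^\sharp w_2^\flat\,dx\,dt+\int\Psi|w_1w_2|\,d\sigma\le C\|w_1\|_*\|w_2\|_* .$$

*Proof.* (i) Put $I=\int\Psi^\gamma w^2dx\,dt$. Lemma 3 and (2.8) give
$$E(w)\le C\|f\|_\Psi\,(I\,E(w))^{1/4}. \tag{2.9}$$
If $f=0$ for $t<t_0-s$, then $I\le sE(w)$, and hence
$$E(w)\le Cs^{1/2}\|f\|_\Psi^2. \tag{2.10}$$
The choice $s=T$ proves the first estimate.

For the second, we may assume that $\tau$ is so small that $s=\tau^{2\kappa}$ satisfies $16\tau\le s\le1$. Split $w=w'+w''$, where $w'=S_{b,c}(f1_{\{t\le t_0-s\}})$. By (2.10), $D_\tau(w'')\le C\tau^\kappa\|f\|_\Psi^2$.

To estimate $w'$, let $\mathfrak m$ be the measure with density $((w')^\flat)^2$ on $Q\cap\{t_0-\tau<t<t_0\}$. Put $M=s^{-n-1}\|f\|_\Psi^2$. Lemma 2(iii) with $R=\sqrt s$, together with $[\beta]\le C$, gives
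$$\mathfrak m(Q_r(x,t_0))\le CMr^{n+2\alpha}\qquad(x\in\bar\Omega,\ r\le\sqrt\tau).$$
For $r>\sqrt\tau$, a covering by cylinders of radius $\sqrt\tau$ gives the bound $CMr^n\tau^\alpha$. Thus, for all $r\le R_0$,
$$\mathfrak m(Q_r(x,t_0))\le CMr^{n+\alpha}\tau^{\alpha/2}.$$
Summation over dyadic shells shows that $\int(1+\varrho((x,t_0),\cdot)^{-n})\,d\mathfrak m\le CM\tau^{\alpha/2}$, uniformly in $x$. By (2.7),
$$D_\tau(w')\le CM\tau^{\alpha/2}=C\tau^{\alpha/4}\|f\|_\Psi^2 .$$
This proves the second estimate.

Since also $D_\tau(w)\le E(w)$, taking the geometric mean and using (2.9) gives
$$\|w\|_*^2\le CE(w)^{1/2}\|f\|_\Psi\le C\|f\|_\Psi^{7/4}I^{1/8}.$$
By (2.7), $I\le Cs\|f\|_\Psi^2+Cs^{-n/2}\|w\|^2_{L^2(Q)}$ for every $s\in(0,1]$. The third estimate follows by taking $s$ small and using Young's inequality.

(ii) Let $\tau_k=2^{-k}T$. On the slab $\tau_{k+1}<t_0-t\le\tau_k$, (2.7) gives $\Psi^{1-\gamma}\le C\tau_k^{-\kappa/8}$. The first integral is therefore at most
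$$C\sum_{k\ge0}\tau_k^{-\kappa/8}E(w_1)^{1/2}D_{\tau_k}(w_2)^{1/2}\le C\|w_1\|_*\|w_2\|_*\sum_{k\ge0}\tau_k^{\kappa/8}.$$
The trace theorem, applied to $\Psi w_1w_2$, bounds the second integral by a multiple of the first. $\square$

*Proof of Theorem 2.* (i) Take $p_0=0$, so that $\Psi=1$. Lemma 4 bounds $\nabla z_h$ and $\beta z_h$ in $L^2(Q)$. The equation then bounds $\partial_tz_h$ in $L^2(0,T;V')$.

For the other parts, let $\int p_0=1$ and $S_j=S_{\bar b_j,\bar c}$. By (2.5) and Lemma 4(ii),
$$\Big|\int_\Omega S_j(F,f)(t_0)p_0\,dx\Big|\le C\|w_1\|_*\|w_2\|_*\quad\text{if }\ |F|\le|w_1|w_2^\flat,\ \ |f|\le|w_1w_2|. \tag{2.11}$$
The corresponding statement holds when $F$ and $f$ are bounded by finite sums of such products. Moreover, (2.5) and Lemma 2(i) give
$$\limsup_{j\to\infty}\|Bh\|_\Psi^2\le\int_\Omega\Pi_h(t_0)p_0\,dx. \tag{2.12}$$

(ii) Take $u=\bar u$ and write $z=z_h$. Estimate (2.11) applies to the data of $z_{hh}$, with $w_1=w_2=z$ up to a constant. Inserting the equations for $z$ and $p$, we also obtain
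$$\int_\Omega z(t_0)^2p_0\,dx=\int_0^{t_0}\big(2\langle z_t,pz\rangle+\langle p_t,z^2\rangle\big)dt\le C\int\Psi z^\sharp z^\flat dx\,dt+C\int\Psi\big(z^2+|zBh|\big)d\sigma .$$
By Lemma 4(ii), the right-hand side is at most $C\|z\|_*^2+C\|z\|_*\|Bh\|_\Psi$. We apply Lemma 4(i) and let $j\to\infty$, using Lemma 2(i) and (2.12). This gives
$$\int_\Omega z(t_0)^2p_0\,dx+\Big|\int_\Omega z_{hh}(t_0)p_0\,dx\Big|\le\varepsilon\int_\Omega\Pi_h(t_0)p_0\,dx+C_\varepsilon\|z\|_{L^2(Q)}^2 .$$
Letting $p_0$ concentrate at a point of $\bar\Omega$ proves (ii).

(iii) Write $z=z_v$. By (2.6), Lemma 4(i) applies to both $w$ and $z$, with source $Bv$. Taylor's formula in (2.1) gives
$$w-z=-S\big(wa_1\nabla w+\tfrac12w^2a_2\nabla\bar y,\ \tfrac12d_2w^2\big). \tag{2.13}$$
Here $a_1,a_2,d_2$ are averages of $a_y,a_{yy},d_{yy}$ between $\bar y$ and $y_u$. They differ from $\bar a_y,\bar a_{yy},\bar d_{yy}$ by at most $\varpi(\|w\|_\infty)$. Since $\|w\|_X\le C$, Lemma 2(i) gives $\|w-z\|_\infty\le C\|w\|_\infty$.

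Lemma 3 and (2.8), applied to (2.13), yield
$$E(w-z)\le C\|w\|_\infty^2E(w)+C\|w\|_\infty E(w)^{1/2}E(w-z)^{1/2}.$$
Hence $E(w-z)\le C\|w\|_\infty^2\|Bv\|_\Psi^2$. By the triangle inequality, $D_\tau(w-z)\le C\tau^\kappa\|Bv\|_\Psi^2$. The geometric mean of these bounds gives
$$\|w-z\|_*^2\le C\|w\|_\infty\|Bv\|_\Psi^2 .$$

Now $w-z-\frac12z_{vv}=S(F,f)$, where
$$|F|\le\varpi(\|w\|_\infty)|w|w^\flat+C|w-z|\,w^\flat+C|z|\,(w-z)^\flat,$$
$$|f|\le\varpi(\|w\|_\infty)w^2+C|w-z||w|+C|z||w-z| .$$
For these data, (2.11) gives the bound $C(\varpi(\|w\|_\infty)+\|w\|_\infty^{1/2})\|Bv\|_\Psi^2$. We let $j\to\infty$ and concentrate $p_0$ as before. This proves the estimate for $w-z-\frac12z_{vv}$.

Together with (i) and (ii), it implies $|w-z|\le C\Pi_v$. Therefore $(w-z)^2\le C\|w\|_\infty\Pi_v$. $\square$

### 2.5. Necessary optimality conditions

Let $\bar u$ be feasible, with active set $A=\{P\in K:\bar g(P)=0\}$. For a finite Borel measure $\bar\mu\ge0$ on $K$, the Lagrange function is
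$$\mathcal L(u)=J(u)+\int_Kg(\cdot,y_u)\,d\bar\mu .$$
We introduce two measures on $\bar Q$:
$$\bar\nu=\bar L_y\,\sigma+\bar\ell_y\,dx\otimes\delta_T+\bar g_y\,\bar\mu,\qquad \nu^*=\sigma+dx\otimes\delta_T+\bar\mu .$$
By Lemma 2(i), there is a unique $\bar\varphi\in L^{q'}(\sigma)$ with
$$\int\bar\varphi f\,d\sigma=\int Sf\,d\bar\nu\qquad\forall f\in L^q(\sigma).$$
This is the adjoint state, defined by transposition.

Write $e=(e_1,\dots,e_m)$. If $Z\subset\bar Q$, the Hamiltonian is $\mathbf H(s,u)=L(s,\bar y(s),u)+\bar\varphi(s)\,e(s)\cdot u$. If $Z=(0,T)$, it is the integral of this expression with respect to $\sigma_0$. We denote its first two derivatives at $u=\bar u(s)$ by $\mathbf H_u(s)$ and $\mathbf H_{uu}(s)$. Then $\mathbf H_u$ is integrable and $\mathbf H_{uu}$ is bounded. The first variations are
$$J'(\bar u)h=\int(\bar L_yz_h+\bar L_u\cdot h)\,d\sigma+\int_\Omega\bar\ell_yz_h(T)\,dx,$$
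$$\mathcal L'(\bar u)h=J'(\bar u)h+\int_K\bar g_yz_h\,d\bar\mu=\int_Z\mathbf H_u\cdot h\,d\lambda. \tag{2.14}$$
By Lemma 2(ii) and (iv),
$$|J'(\bar u)h|\le C\|h\|_{L^1(Z)}. \tag{2.15}$$
The first-order conditions are
$$\bar\mu\ge0,\qquad\operatorname{supp}\bar\mu\subset A,\qquad\mathbf H_u(s)\cdot(u-\bar u(s))\ge0\quad\forall u\in[u_a(s),u_b(s)],\ \text{a.e. }s\in Z. \tag{2.16}$$

**Theorem 3.** *Let $\bar u$ be an $L^\infty$-local solution of (P). Assume the linearized Slater condition $\bar g+\bar g_yz_{u_0-\bar u}<0$ on $K$ for some $u_0\in\mathcal U_{ad}$. Then (2.16) holds for some $\bar\mu$, and $\bar g_y\ne0$ on $A$.*

*Proof.* By Theorem 2 and local optimality, the convex set
$$\{(J'(\bar u)(u-\bar u),\ \bar g+\bar g_yz_{u-\bar u}):u\in\mathcal U_{ad}\}\subset\mathbb R\times C(K)$$
does not meet the open cone of strictly negative pairs. Separation gives a nonzero pair $(\mu_0,\bar\mu)\ge0$ that is nonnegative on this set. Taking $u=u_0$ shows $\mu_0>0$, so we normalize $\mu_0=1$. Taking $u=\bar u$ shows $\operatorname{supp}\bar\mu\subset A$. Hence $\mathcal L'(\bar u)(u-\bar u)\ge0$ on $\mathcal U_{ad}$, which is equivalent to the pointwise inequality. Finally, $\bar g_yz_{u_0-\bar u}<0$ on $A$. $\square$

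### 2.6. Second-order sufficient optimality conditions

Let $\bar u$ be feasible and satisfy (2.16). We assume that one of the following cases occurs.

**(C.1)** $Z=(0,T)$, and all $e_i$ vanish on $\Sigma$.

**(C.2)** $Z=(0,T)$, each $e_i$ is either nonnegative or nonpositive on $\Sigma$, and $\bar g_y$ is either positive on all of $A$ or negative on all of $A$.

**(C.3)** $Z\subset\bar Q$, and $\bar g_y\neq0$ on $A$.

Case (C.3) includes bilateral state constraints. Its condition on $\bar g_y$ follows from the linearized Slater condition.

Let $\mathcal H$ be the Hilbert space with norm
$$\|h\|_{\mathcal H}^2=\sum_{i=1}^m\int_Z(1+|\mathbf H_{u,i}|)\,h_i^2\,d\lambda .$$
Bounded functions are dense in $\mathcal H$. Below, products of vectors written without a dot are taken componentwise.

**Lemma 5.** *There are a constant $C_1>0$ and $\chi\in L^\infty(Z;\mathbb R^m)$ with $|\chi_i|\le1$ such that, for all bounded $h$,*
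$$\Pi_h\le C_1\,\bar g_y\,z_{\chi h^2}+C\|h\|_{L^2(Z)}^2\quad\text{on }A. \tag{2.17}$$
*Moreover,*
$$\int\Pi_h\,d\nu^*\le C\|h\|_{\mathcal H}^2. \tag{2.18}$$

*Proof.* Put $f=\sum_i|e_i|h_i^2$. Since $(Bh)^2\le Cf$ and $S$ is positive, it suffices to prove (2.17) with $Sf$ in place of $\Pi_h$. In case (C.1), take $\chi=0$ and use Lemma 2(v).

In the other two cases, $|\bar g_y|$ is bounded away from zero on the compact set $A$. It therefore suffices to find $\chi$ with
$$\big|Sf(P)-\operatorname{sign}(\bar g_y(P))\,z_{\chi h^2}(P)\big|\le C\|h\|_{L^2(Z)}^2\qquad(P\in A). \tag{2.19}$$

In case (C.2), let $\varsigma$ be the sign of $\bar g_y$ on $A$. Choose constants $\chi_i=\pm1$ with $\varsigma\chi_ie_i\ge0$ on $\Sigma$. Then $|f-\varsigma B(\chi h^2)|\le C|h(t)|^21_Q$, and Lemma 2(v) gives (2.19).

In case (C.3), the sets $A_\pm=\{P\in A:\pm\bar g_y(P)>0\}$ are compact and disjoint. Let $\varsigma=1$ at the points that are at least as close to $A_+$ as to $A_-$, and $\varsigma=-1$ elsewhere. The distance to the empty set is taken to be infinite. With $\chi_i=\varsigma\operatorname{sign}e_i$ we have $B(\chi h^2)=\varsigma f$. For $P\in A_\pm$, the function $(1\mp\varsigma)f$ vanishes on a ball around $P$ whose radius does not depend on $P$. Thus Lemma 2(iv) gives (2.19).

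Integrating (2.17) and using (2.14) and (2.15), we find
$$\int\Pi_h\,d\bar\mu\le C_1\int_Z\mathbf H_u\cdot(\chi h^2)\,d\lambda+C\|h\|_{L^2(Z)}^2\le C\|h\|_{\mathcal H}^2 .$$
The other two parts of $\nu^*$ are covered by Lemma 2(ii) and (iv). $\square$

For bounded $h$, the second variation of the Lagrange function is
$$\mathcal L''(\bar u)h^2=\int_Zh^\top\mathbf H_{uu}h\,d\lambda+\mathcal K(h),$$
where
$$\mathcal K(h)=\int z_{hh}\,d\bar\nu+\int\big(\bar L_{yy}z_h^2+2z_h\bar L_{yu}\cdot h\big)d\sigma+\int_\Omega\bar\ell_{yy}z_h(T)^2dx+\int_K\bar g_{yy}z_h^2\,d\bar\mu .$$

**Corollary 1.** *The mapping $h\mapsto z_h$ extends to a compact operator from $\mathcal H$ to $L^2(\nu^*)$. The form $\mathcal K$ extends to a bounded, weakly sequentially continuous quadratic form on $\mathcal H$.*

*Proof.* Theorem 2(ii), (2.18) and Young's inequality give, for every $\varepsilon>0$,
$$\|z_h\|_{L^2(\nu^*)}^2+|\mathcal K(h)|\le\varepsilon\|h\|_{\mathcal H}^2+C_\varepsilon\|z_h\|_{L^2(Q)}^2 .$$
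By Theorem 2(i), $h\mapsto z_h$ is compact from $\mathcal H$ to $L^2(Q)$. Hence both extensions exist and satisfy the same inequality. If $h_k\rightharpoonup h$, apply the inequality to $h_k-h$, and let first $k\to\infty$ and then $\varepsilon\to0$. We obtain $z_{h_k}\to z_h$ in $L^2(\nu^*)$ and $\mathcal K(h_k-h)\to0$. The latter implies $\mathcal K(h_k)\to\mathcal K(h)$. $\square$

Since $z_h$ need not be continuous for $h\in\mathcal H$, we define critical directions by approximation. Let $\mathcal T$ be the convex cone of bounded $h$ satisfying
$$h_i\ge0\ \text{ where }\bar u_i=u_{a,i},\qquad h_i\le0\ \text{ where }\bar u_i=u_{b,i}. \tag{2.20}$$
The *critical cone* $C_{\bar u}$ consists of the $\mathcal H$-limits of sequences $(h^j)\subset\mathcal T$ with
$$\limsup_{j\to\infty}J'(\bar u)h^j\le0,\qquad\limsup_{j\to\infty}\ \sup_A\ \bar g_yz_{h^j}\le0. \tag{2.21}$$

Every $h\in C_{\bar u}$ satisfies (2.20), so $\mathbf H_{u,i}h_i\ge0$ by (2.16). Passing to the limit in (2.14) then shows that
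$$h_i=0\ \text{ where }\mathbf H_{u,i}\ne0,\qquad\int_K\bar g_yz_h\,d\bar\mu=0. \tag{2.22}$$

Finally, for $\tau>0$, put $E_i^\tau=\{s\in Z:|\mathbf H_{u,i}(s)|\ge\tau\}$.

**Theorem 4.** *Assume (A.1)–(A.3). Let $\bar u$ be a feasible control satisfying (2.16), and let one of (C.1)–(C.3) hold. Suppose that there are $\omega,\tau,\vartheta>0$ such that*
$$\mathbf M(s):=\mathbf H_{uu}(s)+\vartheta\operatorname{diag}\big(1_{E_i^\tau}(s)\big)\ge\omega\,\mathrm{Id}\quad\text{for a.e. }s\in Z, \tag{2.23}$$
*and that*
$$\mathcal L''(\bar u)h^2>0\qquad\forall h\in C_{\bar u}\setminus\{0\}. \tag{2.24}$$

*(i) There are $\varepsilon,\delta>0$ such that*
$$J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{\mathcal H}^2\ge J(\bar u)+\delta\|u-\bar u\|_{L^2(Z)}^2 \tag{2.25}$$
*for all feasible $u$ with $\|u-\bar u\|_\infty<\varepsilon$.*

*(ii) Suppose in addition that, for some $\omega'>0$ and a.e. $s\in Z$,*
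$$\mathbf H(s,u)-\mathbf H(s,\bar u(s))\ge\omega'|u-\bar u(s)|^2\qquad\forall u\in[u_a(s),u_b(s)]. \tag{2.26}$$
*Then, for suitable $\varepsilon,\delta>0$, inequality (2.25) holds for all feasible $u$ with $\|y_u-\bar y\|_\infty<\varepsilon$. In particular, it holds for all feasible $u$ in an $L^2$-neighborhood of $\bar u$.*

*Proof.* Let $v\in\mathbb R^m$ with $\bar u(s)+v\in[u_a(s),u_b(s)]$. By (2.16), $\mathbf H_u\cdot v=\sum_i|\mathbf H_{u,i}||v_i|$. Taylor's formula therefore gives
$$\mathbf H(s,\bar u+v)-\mathbf H(s,\bar u)\ge\tfrac12v^\top\mathbf M(s)v-\varpi(|v|)|v|^2\qquad\text{if }|v|\le2\tau/\vartheta. \tag{2.27}$$
Thus (2.26) always holds, with $\omega'=\omega/4$, for $|u-\bar u(s)|$ below a fixed threshold.

Suppose that (i) or (ii) fails. Then there are feasible controls $u_k=\bar u+v_k$ with states $\bar y+w_k$ such that, with $\rho_k=\|v_k\|_{\mathcal H}>0$,
$$\|w_k\|_\infty\to0,\qquad\mathcal L(u_k)-\mathcal L(\bar u)\le J(u_k)-J(\bar u)<\rho_k^2/k. \tag{2.28}$$
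In case (i), we have $\|v_k\|_\infty\to0$, and the convergence of $w_k$ follows from Theorem 1. In both cases we may assume that (2.26) holds for $u=u_k(s)$. Put $h_k=v_k/\rho_k$. After passing to a subsequence, $h_k\rightharpoonup h$ in $\mathcal H$.

*Step 1: $\rho_k\to0$.* Set
$$\Delta_k=\int_Z\big(\mathbf H(s,u_k)-\mathbf H(s,\bar u)\big)d\lambda .$$
We have both $\Delta_k\ge\omega'\|v_k\|_{L^2}^2$ and $\Delta_k\ge\sum_i\int|\mathbf H_{u,i}||v_{k,i}|\,d\lambda-C\|v_k\|_{L^2}^2$. Since the $v_k$ are uniformly bounded, these inequalities combine to
$$\Delta_k\ge c_0\rho_k^2\quad\text{with some }c_0>0. \tag{2.29}$$
Taylor's formula and the definition of $\bar\varphi$ give $\mathcal L(u_k)-\mathcal L(\bar u)=\Delta_k+R_k$, where
$$R_k=\int(w_k-z_{v_k})\,d\bar\nu+\int\big(w_kL^k_{yu}\cdot v_k+\tfrac12L^k_{yy}w_k^2\big)d\sigma+\tfrac12\int_\Omega\ell^k_{yy}w_k(T)^2dx+\tfrac12\int_Kg^k_{yy}w_k^2\,d\bar\mu .$$
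Here
$$L^k_{yu}=\int_0^1L_{yu}(\cdot,\bar y,\bar u+\theta v_k)\,d\theta,\qquad L^k_{yy}=2\int_0^1(1-\theta)L_{yy}(\cdot,\bar y+\theta w_k,u_k)\,d\theta,$$
and $\ell^k_{yy},g^k_{yy}$ are formed like $L^k_{yy}$. By Theorem 2(iii), $|R_k|\le C\|w_k\|_\infty\to0$. Now (2.28) and (2.29) imply $\rho_k\to0$.

*Step 2: $h\ne0$.* Since $v_k\to0$ in measure and $w_k\to0$ uniformly, the coefficients $L^k_{yu},L^k_{yy}$ converge to $\bar L_{yu},\bar L_{yy}$ boundedly in measure. The coefficients $\ell^k_{yy},g^k_{yy}$ converge uniformly. Theorem 2(iii), (2.18) and Corollary 1 give
$$w_k/\rho_k\to z_h\ \text{ in }L^2(\nu^*),\qquad\rho_k^{-2}\int(w_k-z_{v_k})\,d\bar\nu=\tfrac12\int z_{h_kh_k}\,d\bar\nu+o(1).$$
By dominated convergence, $L^k_{yu}w_k/\rho_k\to\bar L_{yu}z_h$ and $L^k_{yy}w_k/\rho_k\to\bar L_{yy}z_h$ in $L^2(\sigma)$. Consequently,
$$R_k/\rho_k^2=\tfrac12\mathcal K(h_k)+o(1)\to\tfrac12\mathcal K(h).$$
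With (2.28) and (2.29), we obtain
$$c_0\le\limsup_{k\to\infty}\Delta_k/\rho_k^2\le-\tfrac12\mathcal K(h). \tag{2.30}$$
In particular, $h\neq0$.

*Step 3: $h\in C_{\bar u}$.* By Theorem 2 and (2.18),
$$|J(u_k)-J(\bar u)-J'(\bar u)v_k|\le C\int\big(|w_k-z_{v_k}|+w_k^2\big)d\nu^*+C\|v_k\|_{L^2}^2\le C\rho_k^2 .$$
Hence $J'(\bar u)h_k\le C\rho_k$.

The directions $h_k$ need not satisfy the second condition in (2.21), so we correct them. Fix $\varepsilon_1>0$ with $\varepsilon_1C_1\|u_b-u_a\|_\infty\le1$. Feasibility gives $\bar g_yw_k\le Cw_k^2$ on $A$. For large $k$, Theorem 2 and (2.17) therefore yield on $A$
$$\bar g_yz_{v_k}\le C\big(|w_k-z_{v_k}|+w_k^2\big)\le\varepsilon_1\Pi_{v_k}+C\rho_k^2\le\varepsilon_1C_1\,\bar g_yz_{\chi v_k^2}+C\rho_k^2 .$$
Define
$$\tilde h_k=h_k-\varepsilon_1C_1\,\chi v_kh_k .$$
Then $\bar g_yz_{\tilde h_k}\le C\rho_k$ on $A$. By the choice of $\varepsilon_1$, each component of $\tilde h_k$ is a pointwise nonnegative multiple of the same component of $h_k$. Hence $\tilde h_k\in\mathcal T$.

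The sequence $\chi v_kh_k$ is bounded in $\mathcal H$, and its $L^1$-norm is at most $C\rho_k$. Therefore $\tilde h_k\rightharpoonup h$ in $\mathcal H$, and $J'(\bar u)\tilde h_k\le C\rho_k$ by (2.15). By Mazur's lemma, there are convex combinations $h^j$ of $\{\tilde h_k:k\ge j\}$ that converge strongly to $h$. They belong to $\mathcal T$ and satisfy (2.21). Thus $h\in C_{\bar u}$.

*Step 4: $\mathcal L''(\bar u)h^2\le0$.* Let $Z_k=\{s\in Z:|v_k(s)|\le\sqrt{\rho_k}\}$. Then $\lambda(Z\setminus Z_k)\le\rho_k$, so $h_k1_{Z_k}\rightharpoonup h$ in $L^2$. The integrand of $\Delta_k$ is nonnegative outside $Z_k$, and for large $k$ it satisfies (2.27) on $Z_k$. Since $\mathbf M$ is bounded and positive definite, weak lower semicontinuity gives
$$\liminf_{k\to\infty}\Delta_k/\rho_k^2\ge\tfrac12\int_Zh^\top\mathbf Mh\,d\lambda\ge\tfrac12\int_Zh^\top\mathbf H_{uu}h\,d\lambda .$$
Together with (2.30), this yields $\mathcal L''(\bar u)h^2\le0$. By Steps 2 and 3, this contradicts (2.24).

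The last assertion of (ii) follows from Theorem 1, which gives $\|y_u-\bar y\|_\infty\le C\|u-\bar u\|_{L^2}^{2/q}$ on $\mathcal U_{ad}$. $\square$

If $\mathbf H(s,\cdot)$ is strongly convex, uniformly in $s$, then (2.23) is automatic and (2.26) follows from (2.16). This covers $L=L_0(x,t,y)+\omega|u|^2$.

**Remark 2.** In case (C.1), Lemma 2(v) shows that $\mathbf H_u$ is bounded and that $h\mapsto z_h$ is continuous from $L^2$ to $C(\bar Q)$. Thus $\mathcal H=L^2(0,T;\mathbb R^m)$, and every $h\in C_{\bar u}$ satisfies (2.20), (2.22) and $\bar g_yz_h\le0$ on $A$. Conversely, the componentwise truncations of any such $h$ satisfy (2.21). Hence $C_{\bar u}$ is exactly the cone of [8].

If, moreover, $a=a(x)$ and $d=0$ on $\Sigma$, then $\int z_{hh}\,d\bar\nu=-\int_Q\bar\varphi\,\bar d_{yy}z_h^2$. Our conditions (2.23) and (2.24) are then the two second-order conditions of [8]. In view of Remark 1, Theorem 5 of [8] is this special case of Theorem 4(i).

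**Remark 3.** For data covered by both papers, the coercivity condition of [6, Theorem 4.1] in dimensions two and three implies (2.24). The extended cone used there relaxes the conditions on $\mathcal L'(\bar u)h$, $z_h|_A$ and $\int z_h\,d\bar\mu$ by a tolerance $\tau\|h\|_{L^p}$ with $p\ge2$. If $h\in C_{\bar u}\setminus\{0\}$, the norms $\|h^j\|_{L^p}$ of an approximating sequence stay away from zero, while these three violations tend to zero. So $h^j$ lies in the extended cone for large $j$, and coercivity passes to $h$ by Corollary 1.

## 3. EXAMPLES

The first example satisfies the assumptions of Theorem 4 with a Dirac multiplier, in any dimension and for any admissible matrix $a$.

**Example 1.** Let $V=H^1(\Omega)$, $Z=Q$, $m=1$, $e_1=1$, $d=0$ and $y_0=0$. Impose $y(P)\le0$ at one point $P=(x_0,T)$, and take $\bar u=0$, so that $\bar y=0$. Let $G\ge0$ be defined by $Sf(P)=\int Gf\,d\sigma$. We choose
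$$J(u)=\int_Q\Big(\frac\omega2u^2-\min\{G,1\}\,u\Big)dx\,dt,\qquad u_a=-1_{\{G\le1\}},\qquad u_b=1 .$$
With $\bar\mu=\delta_P$ we have $\bar\varphi=G$ and $\mathbf H_u=(G-1)^+$, so (2.16) holds. Theorem 2 and density give
$$\mathcal L''(0)h^2\ge\omega\|h\|_{L^2}^2-C\int_Q(1+G)h^2\,dx\,dt,$$
with $C$ independent of $\omega$. Critical directions vanish where $G>1$. Hence Theorem 4(ii) applies for $\omega>2C$.

The second example shows that the sign condition on the actuators in (C.2) cannot be omitted.

**Example 2.** Let $\Omega=(-1,1)\times(0,1)$, $T=1$, $V=H^1(\Omega)$, $Z=(0,1)$, $m=2$, $d=0$, $y_0=0$, and
$$a(y)=\operatorname{diag}\big(1-\tfrac12\sin y,\ 1\big).$$
Let $e_1=\operatorname{sign}x_1$ on the side $x_2=0$ and $e_1=0$ elsewhere, and let $e_2=1_Q$. With $P=((0,0),1)$, consider
$$\min\int_0^1\Big(\theta(t)u_1-u_2+\frac\omega2|u|^2\Big)dt,\qquad0\le u_1\le1,\quad|u_2|\le1,\quad y_u(P)\le0 .$$
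The constant $\omega>0$ and the bounded function $\theta>0$ are chosen below.

*The optimality conditions hold at $\bar u=0$.* Here $\bar y=0$, and the linearized equation is the heat equation. Since $e_1$ is odd in $x_1$, we have $z_h(P)=\int_0^1h_2\,dt$. Thus $u_0=(0,-1)$ satisfies the linearized Slater condition. With $\bar\mu=\delta_P$ we obtain $\mathbf H_u=(\theta,0)$ and $\mathbf H_{uu}=\omega\,\mathrm{Id}$, so (2.16), (2.23) and (2.26) hold.

Critical directions have $h_1=0$. For every such direction, $z_h$ is independent of $x$. Hence $z_{hh}=0$ and $\mathcal L''(0)h^2=\omega\|h\|_{L^2}^2$.

*The control $\bar u$ is not locally optimal.* Let $k^+$ and $k^-$ be the Neumann and Dirichlet heat kernels of $(-1,1)$ with pole $0$:
$$k^\pm(\xi,\tau)=(4\pi\tau)^{-1/2}\sum_{l\in\mathbb Z}(\pm1)^l\exp\big(-(\xi-2l)^2/(4\tau)\big).$$
They are even and nonnegative on $(-1,1)$, and $\xi\,\partial_\xi k^+\le0$ there. The Green function with pole $P$ is $G(x,t)=2k^+(x_1,1-t)k^+(x_2,1-t)$.

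For $h=(1_{(1-s,1)},0)$, the function $z=z_h$ vanishes for $t\le1-s$. For later times it is
$$z(x,t)=4\int_0^{t-1+s}\Big(\int_0^{x_1}k^-(\xi,\tau)\,d\xi\Big)k^+(x_2,\tau)\,d\tau .$$
Therefore $\partial_1z\ge0$ and $z\,\partial_1G\le0$.

We have $z_{hh}=S(F,0)$ with $F=(z\partial_1z,0)$. Apply (2.5) with $t_0=1$ and $p_0=G(\cdot,1-\eta)$, and let $\eta\to0$. The integrands are nonpositive, so Fatou's lemma gives
$$-z_{hh}(P)\ge\int_Q|z|\,\partial_1z\,|\partial_1G|\,dx\,dt .$$
The substitution $x=\sqrt s\,x'$, $t=1-s+st'$ extracts a factor $s$ from this integral. As $s\to0$, the rescaled kernels and their derivatives converge pointwise to their terms with $l=0$. By Fatou's lemma, the lower limit of the rescaled integral is at least the corresponding integral over the half-plane, whose integrand is positive almost everywhere. Hence we can fix $\omega>0$ and $s_0\in(0,1)$ such that
$$z_{hh}(P)\le-4\omega s\qquad\text{for }0<s\le s_0 .$$

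Fix such an $s$, and take $u=(\varepsilon1_{(1-s,1)},\ \varepsilon^2\omega s)$. Theorem 2 does not use (C.1)–(C.3), and it gives
$$y_u(P)=\varepsilon^2\omega s+\tfrac12\varepsilon^2z_{hh}(P)+o(\varepsilon^2)\le-\varepsilon^2\omega s+o(\varepsilon^2).$$
Thus, for all $\varepsilon>0$ below a threshold independent of $\theta$, the control $u$ is feasible and
$$J(u)\le\varepsilon\int_{1-s}^1\theta\,dt-\frac\omega4\varepsilon^2s .$$

Take $s_k=s_0/k$, and choose corresponding values $\varepsilon_k$ decreasing to zero. Put $\theta=\omega\varepsilon_k/8$ on $[1-s_k,1-s_{k+1})$ and $\theta=1$ on $(0,1-s_0)$. The resulting feasible controls $u^k$ converge to $0$ in $L^\infty$, and
$$J(u^k)\le-\omega\varepsilon_k^2s_k/8<0=J(\bar u).$$

## REFERENCES

[1] T. Bayen, J. F. Bonnans, and F. J. Silva. Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. *Trans. Amer. Math. Soc.*, 366:2063–2087, 2014.

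[2] L. Bonifacius and I. Neitzel. Second order optimality conditions for optimal control of quasilinear parabolic equations. *Math. Control Relat. Fields*, 8:1–34, 2018.

[3] E. Casas and K. Chrysafinos. Analysis and optimal control of some quasilinear parabolic equations. *Math. Control Relat. Fields*, 8:607–623, 2018.

[4] E. Casas, K. Chrysafinos, and M. Mateos. Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114, 2026.

[5] E. Casas, J. C. de los Reyes, and F. Tröltzsch. Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. *SIAM J. Optim.*, 19:616–643, 2008.

[6] E. Casas, M. Mateos, and A. Rösch. New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621, 2024.

[7] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

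[8] J. C. de los Reyes, P. Merino, J. Rehberg, and F. Tröltzsch. Optimality conditions for state-constrained PDE control problems with time-dependent controls. *Control Cybernet.*, 37:5–38, 2008.

[9] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[10] J. A. Griepentrog. Maximal regularity for nonsmooth parabolic problems in Sobolev–Morrey spaces. *Adv. Differential Equations*, 12:1031–1078, 2007.

[11] J. A. Griepentrog and L. Recke. Local existence, uniqueness and smooth dependence for nonsmooth quasilinear parabolic problems. *J. Evol. Equ.*, 10:341–375, 2010.

[12] S. Hildebrandt and K.-O. Widman. Some regularity results for quasilinear elliptic systems of second order. *Math. Z.*, 142:67–86, 1975.

[13] F. Hoppe and I. Neitzel. Optimal control of quasilinear parabolic PDEs with state-constraints. *SIAM J. Control Optim.*, 60:330–354, 2022.

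[14] K. Krumbiegel and J. Rehberg. Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints. *SIAM J. Control Optim.*, 51:304–331, 2013.

[15] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type*. American Mathematical Society, 1968.

[16] G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

[17] J.-P. Raymond and F. Tröltzsch. Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints. *Discrete Contin. Dyn. Syst.*, 6:431–450, 2000.
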